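# An efficiency bound for log-moment estimation of the Linnik distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the log-moment estimators of the Linnik L$(\alpha,\gamma)$ distribution can be improved by using more log-moments. For fixed $0<\alpha<2$, the least asymptotic covariance of a regular estimator based on the first $k$ sample log-moments exceeds the Cramér–Rao bound by $(\mathbf M+o(1))k^{-\tau}$ as $k\to\infty$. The exponent $\tau$ and the nonzero matrix $\mathbf M$ are expressed through one complex zero of the density. The exponent is always less than 2, and $\tau\sim3/\log(1/(2-\alpha))$ as $\alpha\to2$. At $\alpha=2$, the least asymptotic variance of a smooth log-moment estimator of $\alpha$ has exact order $k^{5/2}(4/9)^k$.

## 1 Introduction

The Linnik L$(\alpha,\gamma)$ distribution [17] is a heavy-tailed extension of the Laplace law that has been used to model financial returns [16]. Its characteristic function is $(1+|\gamma t|^\alpha)^{-1}$, where $0<\alpha\le2$ and $\gamma>0$. For $\alpha<2$ and $\gamma=1$, its density is (see [14])
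$$
f(x)=\frac{\sin(\pi\alpha/2)}{\pi}\int_0^\infty\frac{s^\alpha e^{-|x|s}}{s^{2\alpha}+2s^\alpha\cos(\pi\alpha/2)+1}\,ds. \tag{1.1}
$$
Analytic and asymptotic properties of $f$ were studied in [15].

The estimators in [1,10,16] use the empirical characteristic function or fractional moments, and they require tuning constants. Cahoy [4] avoided these by matching the mean and variance of $Y=\log|L|$, where $L$ is an L$(\alpha,\gamma)$ variable. His estimators of $\alpha$ and $\log\gamma$ are asymptotically normal with variances
$$
\frac{\alpha^2(13\alpha^4+20\alpha^2+64)}{80}\qquad\text{and}\qquad\frac{\pi^2(\alpha^2+4)}{12\alpha^2}.
$$
Cahoy and Woyczyński [5] added a third log-moment to fit a third parameter.

All moments of $Y$ are finite and explicit, so the natural way to improve these estimators is to combine the first $k$ of them optimally. This gives an asymptotic covariance $\mathbf I_k^{-1}$ for $(\alpha,\log\gamma)$, where $\mathbf I_k$ is the information in $k$ moments studied by Kagan [12] and Jarrett [11]. The procedure of [4] is the case $k=2$. It is known that $\mathbf I_k$ increases to the Fisher information $\mathbf I$ when polynomials are dense, and numerical comparisons for other models appear in [7]. We know of no published rate for the Linnik family.

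Our aim is to find the rate and its constant. Throughout, the sample size tends to infinity first and $k$ afterwards. For each $0<\alpha<2$ we prove that
$$
k^{\tau}\left(\mathbf I_k^{-1}-\mathbf I^{-1}\right)\longrightarrow\mathbf M\ne\mathbf 0,\qquad \tau=\frac{\alpha+\min(\alpha,1)}{\pi}\,d_1, \tag{1.2}
$$
where $d_1$ is the distance from the real axis to the nearest complex zero of the density of $Y$. For neither parameter is the excess variance ever $O(k^{-2})$. Moreover, $\tau\to0$ as $\alpha\to2$, although at $\alpha=2$ itself the optimal variance for $\alpha$ falls geometrically in $k$.

Section 2 locates the zeros, and Section 3 reduces the statistical problem to polynomial approximation. Section 4 solves the approximation problem. The main result, Proposition 4, is in Section 5. Section 6 treats $\alpha=2$, and Section 7 lists what remains open.

## 2 Complex zeros of the density of $\log|L|$

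Let $0<\alpha<2$, $\gamma=1$, $b=\min(\alpha,1)$ and $\kappa(t)=\exp(t-e^t)$. The letters $c,C$ denote positive constants that may change from line to line. For $\delta=\pi\alpha/2$ or $\delta=\pi-\pi\alpha/2$, put $l=(\pi-\delta)/\alpha$ and
$$
K(z)=\frac{\sin\delta}{\pi(\cosh\alpha z+\cos\delta)},\qquad H(z)=\int_{\mathbb R}K(z-t)\kappa(t)\,dt,\qquad|\operatorname{Im}z|<l. \tag{2.1}
$$
We write $g$ for $H$ in the first case, where $l=\pi/\alpha-\pi/2$. We write $h$ for $H$ in the second case, where $l=\pi/2$. By (1.1), $g(y)=2e^yf(e^y)$ is the density of $Y$.

Move the path in (2.1) to $\operatorname{Im}t=\sigma$, with $|\sigma|<\pi/2$ and $|\operatorname{Im}z-\sigma|<l$. This continues $H$, analytically in $(\alpha,z)$, to the strip $|\operatorname{Im}z|<l+\pi/2$. On the new path, $|\kappa(t)|=\exp(\operatorname{Re}t-e^{\operatorname{Re}t}\cos\sigma)$. Also, $K(z)\sim(2/\pi)\sin\delta\,e^{\mp\alpha z}$ as $\operatorname{Re}z\to\pm\infty$. Dominated convergence therefore gives, uniformly in closed substrips,
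$$
H(z)\sim\begin{cases}(2/\pi)\Gamma(1+\alpha)\sin\delta\;e^{-\alpha z},&\operatorname{Re}z\to+\infty,\\ c\,e^{bz},&\operatorname{Re}z\to-\infty,\ \alpha\ne1,\\ c\,(-z)e^{z},&\operatorname{Re}z\to-\infty,\ \alpha=1.\end{cases} \tag{2.2}
$$
In the last case the main term comes from $\operatorname{Re}z<\operatorname{Re}t<0$. The derivatives of $K$ in $z$ and $\alpha$ are $O((1+|z|)e^{-\alpha|\operatorname{Re}z|})$, so the same integrals give
$$
|H'/H|+|\partial_\alpha H/H|=O(|z|),\qquad|\operatorname{Re}z|\to\infty. \tag{2.3}
$$

**Proposition 1.** *The function $H$ takes no value in $(-\infty,0]$ on the closed strip $|\operatorname{Im}z|\le l$.*

**Proof.** By conjugation we need only consider $\operatorname{Im}z\ge0$. Let $z=x+i\eta$ with $0\le\eta<l$, and write $K(t+i\eta)=R(t)-iS(t)$. Up to a common positive even factor, $R$ and $S$ equal
$$
\cos(\alpha\eta)\cosh(\alpha t)+\cos\delta\qquad\text{and}\qquad\sin(\alpha\eta)\sinh(\alpha t).
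$$
We have $R(0)>0$ and $\int S=0$. By Cauchy's theorem, $\int R=m:=\int_{\mathbb R}K>0$.

Now $H(z)=\int(R-iS)\rho$, where $\rho(t)=\kappa(x-t)$ is positive and unimodal with mode $x$. Replacing $\rho(t)$ by $\rho(-t)$ conjugates this integral, so we may assume that the mode $x$ is nonnegative.

Let $\beta\ge0$ be the least number with $\int_x^\infty(R+\beta S)\ge0$. If $\alpha\eta\le\pi/2$, then $R>0$ and $\beta=0$. Otherwise $R+|\cot\alpha\eta|S>0$ on $[0,\infty)$, so $\beta\le|\cot\alpha\eta|\le\cot\delta$. In that case $R+\beta S$ is a positive function times a concave function.

In both cases $\{R+\beta S>0\}$ is an interval containing $0$, and by the choice of $\beta$ it contains $x$. Furthermore,
$$
\int_{-\infty}^x(R+\beta S)\ge m/2.
$$
Indeed, this integral equals $m$ if $\beta>0$, and it is at least $\int_{-\infty}^0R$ if $\beta=0$.

It follows that $R+\beta S$ has a nonnegative integral over every interval containing $x$. The integral is at least $m/4$ if the interval also contains $-M$, where $M$ is large and independent of $\eta$. Integrating over the level sets of $\rho$, we get
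$$
\operatorname{Re}H(z)-\beta\operatorname{Im}H(z)\ge m\rho(-M)/4>0 .
$$
Since $\beta$ is bounded, such an inequality persists as $\eta\to l$. Thus $H(z)$ is positive whenever it is real. ∎

**Proposition 2.** *The zeros of $g$ in $|\operatorname{Im}z|<\pi/\alpha$ are simple and form conjugate pairs $z_j,\bar z_j$, $j\ge1$. Each $z_j$ is real analytic in $\alpha\in(0,2)$, and $d_j=\operatorname{Im}z_j$ satisfies*
$$
\frac\pi\alpha-\frac\pi2<d_1<d_2<\cdots<\frac\pi\alpha. \tag{2.4}
$$
*Moreover, $\partial_\alpha z_j\to-i\pi/\alpha^2$ as $j\to\infty$, and $d_1\sim\pi/\log(1/(2-\alpha))$ as $\alpha\to2$.*

**Proof.** *Step 1: an equation for the zeros.* By Proposition 1 and conjugation, it suffices to consider $z=\log\mu+i\pi/\alpha$, where $\mu=u-iv$ and $u,v>0$. Moving the path of integration back to the real axis crosses the single pole $t=\log\mu+i\pi/2$. This gives
$$
g(z)=\frac{2\mu}{\alpha}\left(ie^{-i\mu}-G(\mu)\right),\qquad G(\mu)=\frac{\alpha}{2\mu}h(\log\mu), \tag{2.5}
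$$
which extends by continuity to $u=0$.

By (2.1), $G(\mu)=\int_0^\infty e^{-\mu s}N(s)\,ds$, where $N(s)=\frac\alpha2K(\log s)$ and $\delta=\pi-\pi\alpha/2$. The function $N$ rises from $0$ to
$$
N(1)=\frac{\alpha}{2\pi}\cot\frac{\pi\alpha}4\le\frac2{\pi^2}
$$
and then falls to $0$. Integration by parts gives
$$
|\mu G(\mu)|\le N(1)(1+e^{-u}),\qquad\text{and so}\qquad|\mu G(\mu)|<1/4.5\quad\text{for }u\ge\pi. \tag{2.6}
$$

By Proposition 1, the principal logarithm $\Lambda(\mu)=\log h(\log\mu)$ is analytic for $u\ge0$, $\mu\ne0$. Put $\chi=\operatorname{Im}\Lambda\in(-\pi,\pi)$ and $\vartheta=-\arg\mu$. With the corresponding branch of $\log G$, define
$$
F(\mu)=\mu-i\log G(\mu)=(u+\vartheta+\chi)-i\,(v+\log|G|).
$$
The zeros of (2.5) are the solutions of $F(\mu)=\pi/2+2\pi j$, $j\in\mathbb Z$, with the same multiplicities. Since $\operatorname{Re}F>-\pi$, there are none with $j<0$.

*Step 2: there is no solution with $j=0$.* Any such solution has $u<3\pi/2$. Consider the region $0<u<2\pi$, $0<v<M$, $|\mu|>\varepsilon$, with $M$ large and $\varepsilon$ small. We check that on its boundary $F$ avoids the ray $\{\pi/2-is:s\ge0\}$.

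- On $u=2\pi$, we have $\operatorname{Re}F>\pi$.
- On $v=M$, (2.2) gives $\operatorname{Re}F\ge(1+\alpha)\pi/2+o(1)$.
- On $|\mu|=\varepsilon$, (2.2) gives $\operatorname{Re}F\le(1-b)\pi/2+o(1)$.
- On $v=0$, we have $\operatorname{Re}F=\pi/2$ only at $\mu=\pi/2$. There $G<1$ by (2.6), so $\operatorname{Im}F>0$.
- On $u=0$, the equality $\operatorname{Re}F=\pi/2$ means that $h(\log\mu)>0$. Then $g(z)=(2v/\alpha)(e^{-v}-|G|)$ is real, hence positive by Proposition 1. Again $\operatorname{Im}F>0$.

The argument principle now excludes $j=0$.

*Step 3: there is one solution for each $j\ge1$.* Fix a real $t\ge5\pi/2$. By (2.2) and (2.6), for all large $M$ the map $\mu\mapsto t+i\log G(\mu)$ sends the rectangle $|u-t|\le3\pi/2$, $0\le v\le M$ into its interior. By convexity, $F(\mu)-t$ has the same winding number on the boundary as $\mu-\mu_0$, where $\mu_0$ is any interior point.

Every solution of $F=t$ lies in these rectangles for large $M$. Hence there is exactly one solution $\mu(t)$. It is simple, and therefore analytic in $(t,\alpha)$. We set $z_j=\log\mu(\pi/2+2\pi j)+i\pi/\alpha$.

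*Step 4: the zeros are ordered.* Since $d\log\mu/dt=1/(\mu F')$, the inequalities (2.4) follow if $\operatorname{Im}(\mu F')<0$ at $\mu(t)$. As $\mu F'=\mu+i-i\mu\Lambda'$, it is enough to show that
$$
|\mu\Lambda'|<v-1. \tag{2.7}
$$
The function $e^{\Lambda/2}$ maps the right half-plane into itself. The Schwarz–Pick lemma gives
$$
|\Lambda'|\le2\cos(\chi/2)/u\le p/u,\qquad p:=\min(2,\pi-\chi).
$$
The equation $F=t$ and (2.6) give
$$
u\ge3\pi/2-\vartheta+p>\pi,\qquad e^v>4.5|\mu|>e^2 .
$$

If $\vartheta\ge\pi/4$, then $v\ge u>\pi$, $|\mu|\le\sqrt2\,v$ and $p/u\le2/(\pi+2)$. Hence $|\mu\Lambda'|\le0.56v<v-1$.

If $\vartheta<\pi/4$, then $p/u\le2/(5\pi/4+2)<0.34$, so
$$
|\mu\Lambda'|\le\min\left\{\sqrt{4+0.12v^2},\ \frac{0.34}{4.5}e^v\right\}.
$$
The first bound is less than $v-1$ for $v\ge3.4$. The second is less than $v-1$ at $v=2$ and at $v=3.4$, and hence between them by convexity. This proves (2.7).

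*Step 5: the limits.* Differentiating $F=t$ in $\alpha$ gives $\partial_\alpha\log\mu=i\,\partial_\alpha\log G/(\mu F')$. By (2.3) this is $O(\log|\mu|/|\mu|)$ as $t\to\infty$, which proves the first limit.

Now let $t=5\pi/2$ and $\alpha\to2$. Then $u$ is bounded, and $v\to\infty$ because $N(1)\to0$. For $h$, the first line of (2.2) is uniform in $1\le\alpha<2$ and $|\operatorname{Im}z|\le\pi/2$, as one sees by taking $\sigma=\operatorname{Im}z/2$. Hence
$$
e^{-v}=|G|\asymp(2-\alpha)|\mu|^{-1-\alpha}.
$$
By continuity of $\chi$ along the arcs $|\mu|=\text{const}$, we also have $\chi=\alpha\vartheta+o(1)$. Therefore $v\sim\log(1/(2-\alpha))$ and $u=5\pi/2-\vartheta-\chi\to\pi$. The second limit follows from $d_1=\pi/\alpha-\pi/2+\arctan(u/v)$. ∎

## 3 Method-of-moments estimation from $k$ log-moments

Let $\theta=(\alpha,\log\gamma)^{\mathrm T}$ and $k\ge2$. The fractional moment formula of [4], continued analytically, reads
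$$
\mathbf Ee^{qY}=\frac{\pi q\gamma^q}{\alpha\sin(\pi q/\alpha)\cos(\pi q/2)\Gamma(1-q)},\qquad-b<\operatorname{Re}q<\alpha. \tag{3.1}
$$
It gives the mean $\mathbf m(\theta)$ and covariance $\boldsymbol\Sigma(\theta)$ of $(Y,\dots,Y^k)^{\mathrm T}$, by expressions that are smooth for all $\alpha>0$. Let $\dot{\mathbf m}$ be the Jacobian of $\mathbf m$, and put
$$
\mathbf I_k=\dot{\mathbf m}^{\mathrm T}\boldsymbol\Sigma^{-1}\dot{\mathbf m}.
$$
This matrix is positive definite, since the first two rows of $\dot{\mathbf m}$ are independent.

Let $\hat{\mathbf m}$ be the vector of the first $k$ sample moments of $n$ independent copies of $Y$. A *smooth log-moment estimator* is a statistic $T(\hat{\mathbf m})$, where $T$ is differentiable at each $\mathbf m(\theta)$ and $T(\mathbf m(\theta))=\theta$. As in [4], the estimate of $\alpha$ is not truncated at 2. A sequence of estimators $T_n$ is *regular* if $\sqrt n(T_n-\theta-\mathbf t/\sqrt n)$ has, under $\theta+\mathbf t/\sqrt n$, a limit law that does not depend on $\mathbf t$.

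For $\alpha<2$, let $\mathbf s=(\partial_\alpha g/g,\,-g'/g)^{\mathrm T}$ be the score at $\gamma=1$, and let $\mathbf I=\int\mathbf s\mathbf s^{\mathrm T}g$. The next statement is classical in substance [8,11,12,20]. We verify it for this model.

**Result 1.** *(a) For $0<\alpha\le2$, the least asymptotic covariance of a smooth log-moment estimator is $\mathbf I_k^{-1}$.*

*(b) For $\alpha<2$, the limit law of every regular sequence $T_n(\hat{\mathbf m})$, smooth or not, is a convolution with $N(\mathbf 0,\mathbf I_k^{-1})$.*

*(c) For $\alpha<2$ and $\mathbf a\in\mathbb R^2$,*
$$
\mathbf a^{\mathrm T}(\mathbf I-\mathbf I_k)\mathbf a=\min_{\deg P\le k}\int(\mathbf a^{\mathrm T}\mathbf s-P)^2g\,dy. \tag{3.2}
$$

**Proof.** (a) The asymptotic covariance is $\dot T\boldsymbol\Sigma\dot T^{\mathrm T}$, and $\dot T\dot{\mathbf m}$ is the identity. The Gauss–Markov theorem gives the bound. It is attained by
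$$
\hat\theta+\mathbf I_k^{-1}\dot{\mathbf m}^{\mathrm T}\boldsymbol\Sigma^{-1}\bigl(\hat{\mathbf m}-\mathbf m(\hat\theta)\bigr), \tag{3.3}
$$
where $\hat\theta$ is the estimator of [4] and the matrices are evaluated at $\hat\theta$.

(b) On the real line, the Cauchy–Schwarz inequality in (2.1) gives $|\mathbf s|^2g\le C\,((1+t^2)K)*\kappa$, locally uniformly in $\alpha$. Thus $\mathbf I$ is continuous, and the model is locally asymptotically normal [20, Lemma 7.6 and Theorem 7.2].

Consider the vector $(Y,\dots,Y^k,\mathbf t^{\mathrm T}\mathbf s(Y))$, dropping the last entry if it is an affine function of the others. The entries are analytic in $Y$ with linearly independent derivatives, so a sum of $k+1$ independent copies has a density. By Prokhorov's theorem (see [2]), the central limit theorem for this vector then holds in total variation.

The likelihood ratios are uniformly integrable, and asymptotically they are functions of the normalized sum of these vectors. Hence, under $\theta+\mathbf t/\sqrt n$, the law of $\sqrt n(\hat{\mathbf m}-\mathbf m(\theta))$ tends in total variation to $N(\dot{\mathbf m}\mathbf t,\boldsymbol\Sigma)$. This Gaussian shift experiment has information $\mathbf I_k$, and the convolution theorem [20, Chapters 8–9] applies.

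(c) The matrix $\dot{\mathbf m}$ is the covariance of $(Y,\dots,Y^k)^{\mathrm T}$ with the score. So $\mathbf I_k$ is the covariance of the projection of the score on polynomials of degree at most $k$. This space is invariant under shifts, so $\gamma$ plays no role. ∎

## 4 Polynomial approximation under exponential tails

We evaluate (3.2) by comparison with a Meixner–Pollaczek weight. Bizeul and Klartag [3] used such weights to study approximation under the two-sided exponential law; see also [18] for that law. Inoue [9] showed that the corresponding expansions of certain meromorphic functions converge up to the nearest pole. Here we need the exact error under a perturbed weight. The argument adapts Szegő's extremal method [19] and uses de Branges' form of the reproducing kernel [6].

**Result 2** ([13, Section 9.7]). *Let $\lambda>0$ and $0<\varphi<\pi$. The real polynomials defined by*
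$$
\sum_{j\ge0}P_j^\lambda(x)s^j=(1-se^{i\varphi})^{-\lambda+ix}(1-se^{-i\varphi})^{-\lambda-ix},\qquad|s|<1, \tag{4.1}
$$
*have leading coefficients $(2\sin\varphi)^j/j!$. They are orthogonal, with squared norms $(2\lambda)_j/j!$, under the probability density $W_\lambda(x)\propto e^{(2\varphi-\pi)x}|\Gamma(\lambda+ix)|^2$.*

Write $p_j=P_j^{1/2}$ and $W=W_{1/2}$. On the real line,
$$
W(x)=\frac{\sin\varphi\;e^{(2\varphi-\pi)x}}{\cosh\pi x}=|D(x)|^2,\qquad D(x)=\sqrt{\frac{\sin\varphi}{\pi}}\,\Gamma(\tfrac12-ix)\,e^{(\varphi-\pi/2)x}.
$$
Let $w=\omega W$, where
$$
c\le\omega(x)\le C(1+x^2). \tag{4.2}
$$
Let $\Omega$ be an outer function of the upper half-plane with $|\Omega|^2=\omega$ on $\mathbb R$, so that
$$
|\Omega(\zeta)|^2=\exp\left\{\frac{\operatorname{Im}\zeta}{\pi}\int\frac{\log\omega(x)}{|x-\zeta|^2}\,dx\right\}.
$$

**Proposition 3.** *Assume (4.2). Let $S$ be real on $\mathbb R$, meromorphic on the strip $|\operatorname{Im}x|\le a$, and $O(|x|)$ at the ends of the strip. Suppose that its only poles there are simple poles at $\zeta$ and $\bar\zeta$, where $0<d=\operatorname{Im}\zeta<a$. If $r$ is the residue at $\zeta$, then*
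$$
\min_{\deg P\le k}\int(S-P)^2w\,dx\sim\frac{2\pi|r|^2}{d}\,|D(\zeta)\Omega(\zeta)|^2\,(2k\sin\varphi)^{-2d}. \tag{4.3}
$$

**Proof.** Put $S_0=r/(x-\zeta)+\bar r/(x-\bar\zeta)$.

*Step 1: the analytic part is negligible.* Write $S-S_0=(x^2+4a^2)^2S_1$. A contour shift shows that the Fourier transform of $S_1$ is $O(e^{-a|t|})$. By Stirling's formula, $(x^2+4a^2)^4w\le CW_6$.

For real $t$ and $s=\sin(it/2)/\sin(\varphi+it/2)$, the right side of (4.1) is a constant multiple of $e^{itx}$. Moreover,
$$
1-|s|^2=\frac{\sin^2\varphi}{\sin^2\varphi+\sinh^2(t/2)}\ge ce^{-|t|}.
$$
Since $e^{itx}$ has norm one in $L^2(W_6)$, the squared moduli of its orthonormal coefficients are the negative binomial probabilities $(1-|s|^2)^{12}(12)_j|s|^{2j}/j!$. Chernoff's bound shows that its distance from the polynomials of degree $k-4$ is at most $C\exp(-cke^{-|t|})$.

By Fourier inversion and Minkowski's inequality, the $L^2(w)$ distance of $S-S_0$ from the polynomials of degree $k$ is at most
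$$
C\int e^{-a|t|}\exp(-cke^{-|t|})\,dt=O(k^{-a})=o(k^{-d}).
$$
We may thus take $S=S_0$. A shift of $k$ by one does not affect (4.3), so we work with degrees less than $k$.

*Step 2: the reproducing kernel.* Let
$$
E_k=\frac{\sqrt{\pi k/2}}{\sin\varphi}\left(p_k-e^{-i\varphi}p_{k-1}\right).
$$
The expression in parentheses has generating function $(1-se^{i\varphi})^{-1/2+ix}(1-se^{-i\varphi})^{1/2-ix}$. Apply Darboux's method [19, Section 8.4] and multiply $E_k$ by a suitable unimodular constant. For each fixed complex $x$ this gives
$$
E_k(x)=\frac{(2k\sin\varphi)^{-ix}}{D(x)}+O\bigl(k^{|\operatorname{Im}x|-1}\bigr). \tag{4.4}
$$
Write $E_k^*(x)=\overline{E_k(\bar x)}$. By (4.4), $E_k^*(\xi)/E_k(\xi)\to0$ for $\operatorname{Im}\xi>0$. The Christoffel–Darboux formula becomes
$$
\sum_{j<k}p_j(x)\overline{p_j(\xi)}=\frac{E_k(x)\overline{E_k(\xi)}-E_k^*(x)\overline{E_k^*(\xi)}}{2\pi i(\bar\xi-x)}. \tag{4.5}
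$$
Taking $x=\xi$ shows that $E_k$ has no zero in the upper half-plane. It has no real zero, because $p_k$ and $p_{k-1}$ have no common zero. By Cauchy's formula, (4.5) also reproduces polynomials of degree less than $k$ in $L^2(|E_k|^{-2})$. Hence
$$
\int|P|^2W\,dx=\int|P/E_k|^2\,dx,\qquad\deg P<k. \tag{4.6}
$$

Let $\rho_k=|E_k|\sqrt W$, so that $\rho_k\to1$ pointwise. At $\xi=i$, the kernel (4.5) has squared norm $(1+o(1))|E_k(i)|^2/(4\pi)$. Its modulus is $(1+o(1))|E_k(i)E_k(x)|/(2\pi|x+i|)$, uniformly on $\mathbb R$. Thus $\int\rho_k^2/(1+x^2)\to\pi$, and Scheffé's lemma gives
$$
\int\frac{|\rho_k^2-1|}{1+x^2}\,dx\to0. \tag{4.7}
$$

Consequently, for any fixed function $\Xi$ with $|\Xi|\le C/|x+i|$ and any unimodular constants $c_k$,
$$
\int\bigl(2\operatorname{Re}\{c_kE_k\Xi\}\bigr)^2W\,dx\to2\int|\Xi|^2\,dx. \tag{4.8}
$$
To see this, expand $(2\operatorname{Re}z)^2=2|z|^2+2\operatorname{Re}z^2$. The first term converges by (4.7). The second tends to zero by (4.4), (4.7) and the Riemann–Lebesgue lemma.

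Let $P_k$ be the best approximation to $S_0$ of degree less than $k$, and put $U_k=|E_k(\zeta)|(S_0-P_k)$. By (4.4), it remains to prove that
$$
\int U_k^2w\,dx\to2\pi|r|^2|\Omega(\zeta)|^2/d. \tag{4.9}
$$

*Step 3: the upper bound.* Let $\Psi$ be a finite linear combination of the functions $1/(x-\bar\xi)$, $\operatorname{Im}\xi>0$, with $\Psi(\zeta)\ne0$. The matching combination of the kernels (4.5) is a polynomial $Q_k$ of degree less than $k$ satisfying
$$
Q_k(x)=E_k(x)\bigl(\Psi(x)+o(1)/|x+i|\bigr),
$$
uniformly on $\mathbb R\cup\{\zeta\}$. The function $2\operatorname{Re}\{rQ_k(x)/(Q_k(\zeta)(x-\zeta))\}$ differs from $S_0$ by a polynomial of degree less than $k$. So (4.2), (4.7) and (4.8) give
$$
\limsup\int U_k^2w\,dx\le\frac{2|r|^2}{|\Psi(\zeta)|^2}\int|\Psi\Omega_1|^2\,dx,\qquad\Omega_1(x)=\frac{\Omega(x)}{x-\bar\zeta}.
$$
The functions $\Psi$ are dense in the Hardy space $H^2$. Since $\Omega_1$ is bounded and outer, the products $\Psi\Omega_1$ are also dense, by Beurling's theorem. The infimum of $\int|\Phi|^2/|\Phi(\zeta)|^2$ over $\Phi\in H^2$ is $4\pi d$. The infimum of the right side is therefore $8\pi d|r|^2|\Omega_1(\zeta)|^2$, which is the constant in (4.9).

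*Step 4: the lower bound.* By Step 3 and (4.2), $U_k$ is bounded in $L^2(W)$. It differs by a polynomial of degree less than $k$ from
$$
2\operatorname{Re}\left\{r\,\frac{|E_k(\zeta)|}{E_k(\zeta)}\,\frac{E_k(x)}{x-\zeta}\right\},
$$
which is bounded in both $L^2(W)$ and $L^2(|E_k|^{-2})$. By (4.6), both $\Phi_k=U_k/E_k$ and $\Phi_k\rho_k$ are bounded in $L^2(dx)$.

The rational function $\Phi_k$ vanishes at infinity. Its only pole in the closed upper half-plane is $\zeta$, where the residue has modulus $|r|$. Let $\Omega_M$ be outer with $|\Omega_M|^2=\min(\omega,M)$, and take $\Psi=\Omega_M/(x-\bar\zeta)$. By the residue theorem,
$$
\left|\int\Phi_k\Psi\,dx\right|=\pi|r||\Omega_M(\zeta)|/d.
$$
By (4.7) and the inequality $(\rho_k-1)^2\le|\rho_k^2-1|$,
$$
\left|\int\Phi_k\Psi(\rho_k^2-1)\,dx\right|\le\|\Phi_k(\rho_k+1)\|_2\,\|\Psi(\rho_k-1)\|_2\to0.
$$
Now $\Phi_k\rho_k^2=U_k\overline{E_k}W$, and $U_k$ is real. So there are unimodular $c_k$ for which
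$$
\int U_k\cdot2\operatorname{Re}\{c_kE_k\overline\Psi\}\,W\,dx\to2\pi|r||\Omega_M(\zeta)|/d.
$$
Apply the Cauchy–Schwarz inequality, and then (4.8) with $\Xi=\overline\Psi/|\Omega_M|$, for which $\int|\Xi|^2=\pi/d$. We obtain
$$
\liminf\int U_k^2w\,dx\ge2\pi|r|^2|\Omega_M(\zeta)|^2/d.
$$
Letting $M\to\infty$ proves (4.9). ∎

## 5 Asymptotic efficiency of the estimators

We now choose
$$
\nu=\frac{\alpha+b}{2\pi},\qquad\varphi=\frac{\pi b}{\alpha+b},\qquad w(x)=\frac1\nu\,g\!\left(\frac x\nu\right).
$$
By (2.2), the ratio $\omega=w/W$ satisfies (4.2), also when $\alpha=1$. With $D$ and $\Omega$ as in Section 4, define
$$
\tau_j=2\nu d_j,\qquad\mathbf r_j=\begin{pmatrix}\partial_\alpha z_j\\1\end{pmatrix},\qquad A_j=\frac{\alpha+b}{d_j}\,\frac{|D(\nu z_j)\Omega(\nu z_j)|^2}{(2\sin\varphi)^{\tau_j}}>0.
$$
The vector $\mathbf r_j$ is the gradient in $\theta$ of the zero $z_j+\log\gamma$ of the density of $Y$.

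**Proposition 4.** *Fix $0<\alpha<2$ and $\gamma>0$.*

*(a) For every nonzero $\mathbf e\in\mathbb R^2$ there is a least $j$ with $\mathbf e^{\mathrm T}\mathbf I^{-1}\mathbf r_j\ne0$. For this $j$, as $k\to\infty$,*
$$
\mathbf e^{\mathrm T}\left(\mathbf I_k^{-1}-\mathbf I^{-1}\right)\mathbf e\sim A_j\left|\mathbf e^{\mathrm T}\mathbf I^{-1}\mathbf r_j\right|^2k^{-\tau_j}. \tag{5.1}
$$

*(b) The limit (1.2) holds with $\tau=\tau_1$ and*
$$
\mathbf M=A_1\,\mathbf I^{-1}\operatorname{Re}\bigl(\mathbf r_1\bar{\mathbf r}_1^{\mathrm T}\bigr)\,\mathbf I^{-1}\ne\mathbf 0.
$$
*Except possibly for a set of $\alpha$ with no limit point in $(0,2)$, the matrix $\mathbf M$ is positive definite, so that $j=1$ for every $\mathbf e$.*

*(c) The exponents satisfy*
$$
\left(1+\frac b\alpha\right)\left(1-\frac\alpha2\right)<\tau_1<\tau_2<\cdots<1+\frac b\alpha\le2 .
$$
*Furthermore, $\tau_1\to2$ as $\alpha\to0$, and $\tau_1\sim3/\log(1/(2-\alpha))$ as $\alpha\to2$.*

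**Proof.** (a) Put $\mathbf a=\mathbf I^{-1}\mathbf e=(a_1,a_2)^{\mathrm T}$. If $a_1=0$, then $\mathbf a^{\mathrm T}\mathbf r_1=a_2\ne0$. Otherwise $\operatorname{Im}\mathbf a^{\mathrm T}\mathbf r_j\to-\pi a_1/\alpha^2\ne0$ by Proposition 2. So the least $j$ exists.

The zeros of $g$ are simple. Hence $S(x)=\mathbf a^{\mathrm T}\mathbf s(x/\nu)$ has at most a simple pole at each $\nu z_i$, with residue $-\nu\mathbf a^{\mathrm T}\mathbf r_i$, and this residue vanishes for $i<j$. By (2.3) and (2.4), Proposition 3 applies with $\zeta=\nu z_j$ and $\nu d_j<a<\nu d_{j+1}$. Writing $\boldsymbol\Delta=\mathbf I-\mathbf I_k$ and using (3.2), we get
$$
\mathbf a^{\mathrm T}\boldsymbol\Delta\mathbf a\sim A_j|\mathbf a^{\mathrm T}\mathbf r_j|^2k^{-\tau_j}.
$$
Since $\mathbf a$ is arbitrary, the positive semidefinite matrix $\boldsymbol\Delta$ tends to zero. Finally,
$$
\mathbf e^{\mathrm T}(\mathbf I_k^{-1}-\mathbf I^{-1})\mathbf e=\mathbf a^{\mathrm T}\boldsymbol\Delta\mathbf a+\mathbf a^{\mathrm T}\boldsymbol\Delta\mathbf I_k^{-1}\boldsymbol\Delta\mathbf a,
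$$
and the last term is at most $C\|\boldsymbol\Delta\|\,\mathbf a^{\mathrm T}\boldsymbol\Delta\mathbf a$. This proves (5.1).

(b) The limit follows from (a) by polarization. The matrix $\operatorname{Re}(\mathbf r_1\bar{\mathbf r}_1^{\mathrm T})$ has lower right entry $1$ and determinant $(\partial_\alpha d_1)^2$. By Proposition 2, $d_1$ is real analytic and nonconstant, so the zeros of its derivative have no limit point in $(0,2)$.

(c) This follows from (2.4) and the last assertion of Proposition 2. ∎

By Result 1, formula (5.1) is a lower bound for all regular estimators based on $k$ log-moments, and (3.3) attains it. The choices $\mathbf e=(1,0)^{\mathrm T}$ and $\mathbf e=(0,\gamma)^{\mathrm T}$ give the excess variances for $\alpha$ and $\gamma$. For every $\alpha<2$, each of these multiplied by $k^2$ tends to infinity.

## 6 The Laplace case

At $\alpha=2$ and $\gamma=1$, the density of $Y$ is $\kappa$. It has no zeros, and the behavior is different. Let $V_k=(\mathbf I_k^{-1})_{11}$ be the least asymptotic variance of a smooth log-moment estimator of $\alpha$. The estimator of [4] has $V_2=17.6$.

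**Proposition 5.** *At $\alpha=2$ there are absolute constants $c,C>0$ such that, for all $k\ge2$,*
$$
c\,k^{5/2}(4/9)^k\le V_k\le C\,k^{5/2}(4/9)^k.
$$

**Proof.** We may take $\gamma=1$ and $k$ large. The derivative of (3.1) in $\alpha$ at $\alpha=2$ is
$$
\tfrac12\Gamma(1+q)\left(\tfrac{\pi q}{2}\cot\tfrac{\pi q}2-1\right).
$$
This function decays exponentially on vertical lines. It is analytic for $-1<\operatorname{Re}q<2$ and has simple poles at $-1$ and $2$, the latter with residue $2$. By inversion and a contour shift, it equals $\int e^{qy}\dot g(y)\,dy$ for a function $\dot g$ satisfying
$$
|\dot g(y)|\le C\min(e^y,e^{-2y}),\qquad\dot g(y)\sim-2e^{-2y}\quad(y\to\infty). \tag{6.1}
$$

Put $\ell(P)=\int P\dot g=\partial_\alpha\mathbf EP(Y)$ and $\|P\|^2=\int P^2\kappa$. The Gauss–Markov characterization in Result 1(a) says that
$$
V_k^{-1}=\max\left\{\ell(P)^2/\operatorname{Var}P(Y):\ 1\le\deg P\le k,\ \mathbf EP'(Y)=0\right\}. \tag{6.2}
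$$
Let $\mathcal L_j$ be the Laguerre polynomials, which are orthonormal under $e^{-t}$ on $(0,\infty)$. For $t\ge0$ we have $|\mathcal L_j(t)|\le e^{t/2}$ (see [19]) and
$$
0<\mathcal L_j(-t)=\sum_{i\le j}\binom ji\frac{t^i}{i!}\le e^{2\sqrt{jt}},\qquad\int_0^\infty\mathcal L_j(-t)e^{-2t}\,dt=\frac12\left(\frac32\right)^j.
$$
Set $B=\log(4\sqrt k)$.

*Upper bound.* Take $P(y)=\mathcal L_k(B-y)$. The region $y\le B$ contributes at most $e^B$ to $\|P\|^2$. For $y=B+t>B$ we have $4\sqrt{kt}\le e^y/2$, so this region contributes at most $2$. Thus $\|P\|\le Ck^{1/4}$. By (6.1),
$$
|\ell(P)|\ge ce^{-2B}(3/2)^k-Ce^{B/2}\ge ck^{-1}(3/2)^k.
$$
Integration by parts gives $|\mathbf EP'(Y)|=|\mathbf E[P(Y)(e^Y-1)]|\le\|P\|$. So $P(y)-y\,\mathbf EP'(Y)$ is admissible in (6.2) and obeys the same two estimates. Hence $V_k^{-1}\ge ck^{-5/2}(9/4)^k$.

*Lower bound.* Since $\ell(1)=0$, it suffices to prove that
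$$
|\ell(P)|\le Ck^{-5/4}(3/2)^k\qquad\text{whenever }\deg P\le k,\ \|P\|=1. \tag{6.3}
$$
On $y\le0$ we have $\kappa(y)\ge e^{y-1}$, so this region contributes $O(1)$ to $\ell(P)$. For the same reason, $P(y)=\sum_{j\le k}c_j\mathcal L_j(-y)$ with $\sum c_j^2\le e$. On $0\le y\le k/16$ it follows that
$$
|P(y)|e^{-2y}\le C\sqrt k\,e^{2\sqrt{ky}-2y}\le C\sqrt k\,e^{3k/8}.
$$
This contribution is negligible because $3/8<\log(3/2)$.

For the remaining range, substitute $y=B+k(\xi+\xi^{-1}-2)$. The unit circle $\xi=e^{it}$ covers $[B-4k,B]$ twice, and $y\ge k/16$ corresponds to real values $\xi\ge5/4$. Let $\Theta$ be outer in $|\xi|>1$, with $|\Theta|^2=\exp(-e^y)$ on the circle. Since
$$
\int_0^{2\pi}e^y\,dt=e^B\int_0^{2\pi}e^{-2k(1-\cos t)}\,dt\le C,
$$
Poisson's formula gives $|\Theta(\xi)|\ge c$ for $\xi\ge5/4$. The function
$$
\Phi(\xi)=P(y)\,\xi^{-k}e^{k/\xi}(1-\xi^{-2})^{1/2}\,\Theta(\xi)
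$$
is bounded and analytic in $|\xi|>1$, and
$$
\int_0^{2\pi}|\Phi(e^{it})|^2\,dt=\frac2k\,e^{2k-B}\int_{B-4k}^BP^2\kappa\,dy\le\frac2k\,e^{2k-B}.
$$
By Cauchy's estimate, $|\Phi(\xi)|\le Ck^{-1/2}e^{k-B/2}$ for $\xi\ge5/4$. Therefore
$$
|P(y)|e^{-2y}\le Ck^{-1/2}e^{-5B/2}e^{k\psi(\xi)},\qquad\psi(\xi)=\log\xi-2\xi-\frac3\xi+5.
$$
We have $\psi''<0$, and $\psi$ attains its maximum $\log(3/2)$ at $\xi=3/2$. Since $dy\le k\,d\xi$, Laplace's method bounds the contribution of $y\ge k/16$ by $Ce^{-5B/2}(3/2)^k$. This proves (6.3). ∎

## 7 Concluding remarks

We have found the limit of what additional log-moments can do for the procedure of [4]. For $\alpha<2$ they lead to the Cramér–Rao bound, but only at a power rate slower than $k^{-2}$. The rate is set by the two tail exponents of $\log|L|$ and by a complex zero of its density. For large $k$, halving the leading term of the excess covariance requires multiplying $k$ by $2^{1/\tau}$, and this factor is unbounded as $\alpha\to2$.

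Some questions remain. We have not shown that the exceptional set in Proposition 4(b) is empty; this amounts to proving that $\partial_\alpha d_1<0$ throughout $(0,2)$. Our limits hold for each fixed $\alpha$, so they do not describe the transition between Propositions 4 and 5 when $\alpha\to2$ and $k\to\infty$ together. They also leave open how $k$ should be chosen for a given sample size.
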